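\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Tau}{\mathcal{T}}

\title{Hindsight search in exponentially large environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hindsight lets an agent learn from the goals that it reaches by accident. It matters most when goals are too numerous to be visited one by one and too remote to be covered by random exploration. We prove that hindsight can make such problems polynomially learnable. In every deterministic environment, our algorithm learns to reach all but an $\epsilon$ fraction of the goals using a number of episodes that does not depend on the number of states or goals. The cost is governed instead by \emph{congestion}, which is small when no obscure state is needed by a large share of the goals. Congestion is linear in the bit flipping environment, and constant for uniform goals whenever the number of reachable states grows at a uniform exponential rate. The policy class only needs to contain the maximum entropy goal-reaching policy, and is accessed through supervised learning. No model, value function, closure property, or curriculum is required. Lower bounds show that a polynomial dependence on congestion is necessary, and that the guarantee fails without hindsight or without determinism.
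\end{abstract}

\section{Introduction}

An agent that is rewarded only for arriving at a requested goal learns little from the rewards of its failed attempts. Each failure nevertheless ends somewhere, and so demonstrates how to arrive at a goal that nobody requested. Learning from these demonstrations is called \emph{hindsight} \citep{kaelbling,her}. \citet{hpg} brought hindsight to policy gradient methods through likelihood ratios between goals. They observed very large gains on bit flipping, where the number of goals is exponential in the length of an episode.

Existing theory says little about this regime. The guarantees of \citet{xu} for sharing experience across tasks are polynomial in the number of tasks, and those of \citet{adagoal} require tabular or linear mixture dynamics. Analyses of hindsight imitation assume a small error at every pair of state and goal \citep{gcsl}, or count only the goals already visited \citep{hem}. \citet{pinon} prove an exponential advantage for goal-conditional learning on a particular family of environments, where random exploration supplies adequate data.

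General results on exploration do not close this gap. They depend on a mismatch coefficient \citep{kakade}, on coverability \citep{xie}, or on spanning capacity \citep{jia,li26}, each of which can be as large as the number of reachable states. When a base policy is improved from outcome rewards alone, going beyond what it already covers can take exponentially many attempts \citep{barrier}.

In this paper, we show that hindsight replaces these quantities by one that can be exponentially smaller. The \emph{rank} of a state is, up to a factor of two, the number of states of the same depth that random exploration discovers by the time it discovers that state. The \emph{traffic} of a state is the share of goals that are reached through it. \emph{Congestion} is the largest product of rank and traffic. For every deterministic environment with horizon $T$, $A$ actions, and congestion at most $C$, we learn a policy that succeeds with probability $1-\epsilon$ from
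\[
 \mathrm{poly}(C,A,T,1/\epsilon)\cdot\log|\Pi|
\]
episodes, provided that the class $\Pi$ contains the maximum entropy goal-reaching policy. In particular, learning to reach most of exponentially many goals can be exponentially cheaper than learning to reach one designated goal.

The closest earlier results are of two kinds. \citet{ppe} and \citet{musik} also explore by predicting actions from later observations. They allow rich stochastic observations, which we do not, but their cost is polynomial in the number of controllable states. \citet{chenli} show that self-play can grow a set of solved problems exponentially on a well-connected graph. They assume an oracle for neighboring problems, that success transfers between neighbors, and that training succeeds on each distribution encountered. Relatedly, \citet{rajaraman} expand coverage by composing short computations of a semiautomaton. To our knowledge, ours is the first general guarantee for exploring exponentially many controllable states from the realizability of a single policy.

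Our approach rests on a second use for the likelihood ratios of \citet{hpg}: for the ideal policy, the ratio is the inverse probability of the state that was reached. It therefore acts as a visit count, even where no state is ever seen twice. Related identities underlie variational intrinsic control \citep{vic} and trajectory balance \citep{tb}, and favoring rare goals is a known heuristic \citep{skewfit}. The difficulty is that errors in the learned counts corrupt the data for the next time step, so that a direct analysis loses a factor at every step. We avoid this by never trying to identify the ideal policy during exploration. We fit a mixture that dominates \emph{every} member of the class on the available data, however corrupted, and correct its counts by running it. Errors then add across time steps. The tools that we adapt are stratified sampling of trees \citep{chen92,huber}, greedy mixture estimation \citep{libarron}, and importance sampling for unions \citep{klm}. Congestion is inspired by the notion of the same name for Markov chains \citep{sinclair} and by the imbalance of \citet{aldous}. The view that likelihood maximization should be judged by coverage is due to \citet{coverage}.

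\section{Preliminaries}

Every episode starts in a state $s_0$ and lasts at most $T$ steps. There are $A\ge2$ actions, and an unknown function $f$ gives the next state $f(s,a)$. States include the time step, and $\St_t$ denotes the set of states reachable at time $t$. The agent knows neither these sets nor their sizes. A trajectory $\tau=s_0,a_0,\ldots,a_{t-1},s_t$ has length $t$ and endpoint $e(\tau)=s_t$. We write $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$. The agent can extend a known trajectory by repeating its actions, at the cost of one episode.

A goal is a state $g\in\St_t$ with $t\ge1$, and so includes a deadline. Running a goal-conditional policy $\pi(a\mid s,g)$ until this deadline produces $\tau$ with probability $\pi(\tau\mid g)=\prod_{i<t}\pi(a_i\mid s_i,g)$. For a goal distribution $p$, the expected return is
\[
 \eta(\pi)=\sum_g p(g)\sum_{\tau:\,e(\tau)=g}\pi(\tau\mid g).
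\]

The agent has a \emph{base policy} $\beta(a\mid s)$ that ignores goals, such as the uniform policy or a pretrained model. It also knows an integer $J$ such that $\beta(\tau)\ge2^{1-J}$ for every trajectory. For the uniform policy, $J=1+\lceil T\log_2A\rceil$. The \emph{hindsight likelihood ratio} of $\pi$ treats the endpoint of a trajectory as its goal:
\begin{equation}
 \rho_\pi(\tau)=\frac{\pi(\tau\mid e(\tau))}{\beta(\tau)}=\prod_{i<t}\frac{\pi(a_i\mid s_i,s_t)}{\beta(a_i\mid s_i)}.
\end{equation}

Lastly, the agent has a finite class $\Pi$ of at least two goal-conditional policies, each of which it can run and evaluate. It searches this class through a supervised learning oracle. Given trajectories $\tau_i$ and numbers $c_i>0$, the oracle returns a policy $\pi\in\Pi$ that maximizes
\begin{equation}
 \sum_i\min\left\{1,\frac{\rho_\pi(\tau_i)}{c_i}\right\}.
 \label{eq:oracle}
\end{equation}
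Without the truncation, the gradient of this objective has the form of a hindsight policy gradient estimator. For exploration, ordinary likelihood maximization over mixtures can replace this oracle (Sec.~\ref{sec:search}).

\section{Congestion}
\label{sec:congestion}

This section defines the policy that the class should contain and the quantity that determines the cost of learning. Appendix~\ref{app:congestion} proves its results.

Let $q(g\mid s)$ be the probability that $\beta$ leads from $s$ to $g$, with $q(s\mid s)=1$, and let $q(g)=q(g\mid s_0)$. The \emph{posterior policy} is the base policy conditioned on reaching the goal:
\[
 \pi^*(a\mid s,g)=\beta(a\mid s)\,\frac{q(g\mid f(s,a))}{q(g\mid s)}.
\]
It is arbitrary where $q(g\mid s)=0$. This familiar policy is what hindsight imitation would learn from unlimited data collected by $\beta$. If $\beta$ is uniform, it is the maximum entropy policy among those that always succeed. We call $\Pi$ \emph{realizable} if some $\pi\in\Pi$ has $\rho_\pi=\rho_{\pi^*}$. Nothing is required of the other members of the class.

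Draw a goal $G$ from $p$ and a trajectory $\Tau$ from $\pi^*(\cdot\mid G)$. The \emph{traffic} $d(s)$ is the probability that $\Tau$ visits $s$. We will use two elementary identities.

\begin{lemma}
\label{lm:posterior}
The posterior policy reaches every goal with probability one. For every trajectory $\sigma$ with positive length and endpoint $s$,
\[
 \rho_{\pi^*}(\sigma)=\frac1{q(s)}\qquad\text{and}\qquad\Prob[\sigma\preceq\Tau]=\beta(\sigma)\frac{d(s)}{q(s)}.
\]
\end{lemma}

The \emph{rank} of a state $s\in\St_t$ and the \emph{congestion} of $p$ are defined by
\begin{equation}
 \rank(s)=\sum_{s'\in\St_t}\min\left\{1,\frac{q(s')}{q(s)}\right\},\qquad C(p)=\max_s\,d(s)\rank(s).
 \label{eq:congestion}
\end{equation}
Repeated episodes of $\beta$ find $s'$ before $s$ with probability $q(s')/(q(s')+q(s))$, which is within a factor of two of the corresponding summand. Rank thus measures the cost of finding $s$ for a searcher that pays once per distinct state. Congestion multiplies this cost by the share of goals that need $s$, which may be exponentially small.

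Congestion never exceeds the two usual measures of difficulty.

\begin{theorem}[Size and mismatch]
\label{th:basic}
For every goal distribution, $C(p)\le\max_t|\St_t|$ and $C(p)\le\max_s d(s)/q(s)$.
\end{theorem}

Section~\ref{sec:environments} presents environments where both bounds are exponential and congestion is small.

\section{Hindsight search}
\label{sec:search}

This section describes the exploration algorithm, which uses neither rewards nor the goal distribution. Appendix~\ref{app:search} proves the properties of its three components.

\emph{Hindsight search} takes a positive integer $n$, a confidence parameter $\delta\in(0,1)$, and a tolerance $\alpha\in(0,1/8]$. We set $\alpha=1/8$ except in Theorem~\ref{th:initial}. The remaining parameters are
\begin{align*}
 D&=nJA, & K&=\left\lceil\frac{2D}{\alpha}\left(J+\log_2\frac{2D}{\alpha}\right)\right\rceil,\\
 R&=\left\lceil\frac4\alpha\left(K\ln|\Pi|+\ln\frac{2T}\delta\right)\right\rceil, & M&=\left\lceil10K\ln\frac{4A^T}{\alpha\delta}\right\rceil.
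\end{align*}
Stage $h=1,\ldots,T$ collects trajectories of length $h$ using $R$ independent \emph{sweeps}, \emph{fits} a mixture of policies to them, and defines a \emph{level} in $\{0,\ldots,J-1\}$ for every trajectory of length $h$.

\paragraph{Sweeps.} A sweep of stage $h$ maintains a multiset of weighted trajectories, starting from the empty trajectory with weight one. For $t=1,\ldots,h$, it proceeds as follows.
\begin{enumerate}
\item Replace each trajectory $\sigma$ of weight $w$ by its $A$ extensions, giving weight $w\beta(a\mid e(\sigma))$ to the extension by $a$. If $t=h$, return these extensions, of which there are at most $D$.
\item For each level whose extensions have total weight $Z>0$, replace those extensions by $n$ independent draws among them, with probabilities proportional to their weights. Give each draw weight $Z/n$.
\end{enumerate}

The \emph{stratum} of $\sigma$ consists of all trajectories with the same length and level as $\sigma$. Let $m(\sigma)$ denote its probability under $\beta$. For any fixed assignment of levels, a sweep finds any target whose prefixes are well spread within their strata.

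\begin{lemma}
\label{lm:sweep}
Let $H$ be a distribution over trajectories of length $h$, and let $H(\sigma)$ be its probability of having prefix $\sigma$. Suppose that $H(\sigma)m(\sigma)\le\Gamma\beta(\sigma)$ for every $\sigma$ of length $1\le t<h$. Then a sweep of stage $h$ returns a trajectory in the support of $H$ with probability at least $1/2-TJ\Gamma/(4n)$.
\end{lemma}

\paragraph{Fitting.} Let $\tau_1,\tau_2,\ldots$ be the trajectories returned by the $R$ sweeps, with repetitions and without weights. For $k=1,\ldots,K-1$, obtain $\pi_k$ by maximizing Expression~\ref{eq:oracle} with $c_i=1+\sum_{j<k}\rho_{\pi_j}(\tau_i)$. For trajectories of length $h$ and goals in $\St_h$, define
\begin{equation}
 \rho(\tau)=1+\sum_{k=1}^{K-1}\rho_{\pi_k}(\tau),\qquad\mu(\tau\mid g)=\frac1K\left[\beta(\tau)+\sum_{k=1}^{K-1}\pi_k(\tau\mid g)\right].
\end{equation}
The mixture $\mu$ is run by choosing one of its $K$ components for a whole episode, and satisfies
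\begin{equation}
 K\mu(\tau\mid e(\tau))=\beta(\tau)\rho(\tau).
 \label{eq:mixture}
\end{equation}
Alternatively, $\pi_1,\ldots,\pi_{K-1}$ may be chosen jointly to maximize the log-likelihood $\sum_i\log\mu(\tau_i\mid e(\tau_i))$. With either method, $\rho$ dominates the ratio of every policy in the class on most sweeps. This requires no realizability.

\begin{lemma}
\label{lm:fit}
With probability at least $1-\delta/2$, the following holds for every stage $h$ and every $\pi\in\Pi$. A fresh sweep of stage $h$ has probability less than $2\alpha$ of returning any trajectory $\tau$ with $\rho_\pi(\tau)>\rho(\tau)$.
\end{lemma}

\paragraph{Levels.} Lemma~\ref{lm:posterior} suggests estimating $q(e(\tau))$ by $1/\rho(\tau)$. However, the components may reach the same goals along disjoint sets of trajectories, which would inflate the strata by a factor of $K$. Since $K>n$, increasing $n$ cannot compensate for this. We therefore measure the redundancy directly. Run $\mu$ with goal $e(\tau)$ in $M$ independent \emph{test episodes} $\sigma_1,\ldots,\sigma_M$, and let
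\begin{equation}
 \hat y(\tau)=\frac1{\rho(\tau)}+\frac KM\sum_{i=1}^M\frac{\one[e(\sigma_i)=e(\tau)\text{ and }\rho(\sigma_i)\ge\rho(\tau)]}{\rho(\sigma_i)}.
 \label{eq:estimate}
\end{equation}
The level $\ell(\tau)$ is $\lfloor\log_2(1/\hat y(\tau))\rfloor$, clipped to $\{0,\ldots,J-1\}$. It is computed when a sweep first needs it, and then stored. In the analysis, we equivalently suppose that the tests for all trajectories of length $h$ are drawn at the end of stage $h$.

Once a trajectory is covered, its stratum is small, no matter how the mixture behaves on other goals.

\begin{lemma}
\label{lm:level}
With probability at least $1-\alpha\delta/2$, for every $L\ge1$ and every trajectory $\tau$ with length $1\le t<T$ and endpoint $s$,
\[
 \rho(\tau)\ge\frac1{Lq(s)}\quad\Longrightarrow\quad m(\tau)\le12L\,q(s)\rank(s).
\]
\end{lemma}

A sweep creates at most $TD$ extensions, each costing at most $M+1$ episodes. Hindsight search therefore uses at most $T^2RD(M+1)$ episodes, and either $T(K-1)$ oracle calls or $T$ likelihood maximizations. The remaining work consists of polynomially many policy evaluations and elementary operations.

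\section{Sample complexity}
\label{sec:main}

This section combines the three lemmas into our main guarantees, which are proved in Appendix~\ref{app:main}.

Fix a goal distribution $p$, a policy $\pi\in\Pi$, and numbers $C,L\ge1$. Call a trajectory $\sigma$ with endpoint $s$ \emph{regular} if
\[
 d(s)\rank(s)\le C\qquad\text{and}\qquad\rho_\pi(\sigma)\ge\rho_{\pi^*}(\sigma)/L.
\]
Let $\Delta$ be the probability that some prefix of $\Tau$ of positive length is not regular. If $\Pi$ is realizable and $C\ge C(p)$, we can take $L=1$ and $\Delta=0$. Our central result applies to an arbitrary class, and to all goal distributions at once.

\begin{theorem}[Coverage of all goal distributions]
\label{th:coverage}
With probability at least $1-\delta$, hindsight search returns a mixture $\mu$ such that, for every $p$, every $\pi\in\Pi$, and all $C,L\ge1$,
\begin{equation}
 \Prob\left[\mu(\Tau\mid G)<\frac{\pi^*(\Tau\mid G)}{KL}\right]\le\Delta+\frac{12LCT^2J}{n}.
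 \label{eq:coverage}
\end{equation}
For $r>0$, the probability that $\lceil KLr\rceil$ independent runs of $\mu$ all miss $G$ exceeds this bound by at most $e^{-r}$.
\end{theorem}

To succeed in a single attempt, the agent needs one more oracle call. It draws $N=\lceil27K\epsilon^{-2}\ln(2|\Pi|/\delta)\rceil$ goals from $p$ and runs $\mu$ once for each. It then obtains $\hat\pi\in\Pi$ by maximizing Expression~\ref{eq:oracle} over the successful trajectories, with $c_i=\rho(\tau_i)$.

\begin{theorem}[Polynomial sample complexity]
\label{th:main}
Suppose that $\Pi$ is realizable, $C\ge\max\{1,C(p)\}$, and $\epsilon\in(0,1)$. If $n=\lceil36CT^2J/\epsilon\rceil$, then $\eta(\hat\pi)\ge1-\epsilon$ with probability at least $1-2\delta$. The total number of episodes is
\[
 \tilde O\left((AC/\epsilon)^3\,T^8J^9\log|\Pi|\right),
\]
where $\tilde O$ hides factors polylogarithmic in $A,C,T,J,1/\epsilon$, and $1/\delta$.
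\end{theorem}

Prior knowledge about which states matter can reduce congestion further.

\begin{theorem}[Labeled states]
\label{th:labels}
Suppose that a known function assigns one of $B$ labels to each state. Let sweeps resample each pair of level and endpoint label separately, and set $D=nBJA$. Then Theorem~\ref{th:coverage} holds with $BJ$ in place of $J$ in Inequality~\ref{eq:coverage}, and with the sum that defines $\rank(s)$ restricted to states labeled like $s$. Moreover, given a known function $\nu>0$ that sums to at most one on each $\St_t$, there is a labeling with $B=J$ whose congestion is at most $2\max_s d(s)/\nu(s)$.
\end{theorem}

The last quantity is a mismatch coefficient with respect to $\nu$, after averaging over goals. The agent only has to evaluate $\nu$, and needs no way to reset to states drawn from it.

The initial state may also be random, as when each episode begins with a new prompt or object placement.

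\begin{theorem}[Random initial states]
\label{th:initial}
Suppose that the initial state is drawn from a finite set, and that the agent can restart from any initial state it has drawn. Define $p$, $q$, traffic, rank, and strata conditionally on the initial state. Let each sweep draw a fresh initial state, and let the tests of a trajectory start where it does. Then, for every $\alpha\in(0,1/8]$, Theorem~\ref{th:coverage} holds with an additional term $9T\alpha$ in Inequality~\ref{eq:coverage}, all probabilities being averaged over the initial state.
\end{theorem}

\section{Environments}
\label{sec:environments}

This section bounds congestion in two families of exponentially large environments, and then marks the limits of Theorem~\ref{th:main}. The base policy is uniform throughout. Appendix~\ref{app:environments} contains the proofs.

\subsection{Bit flipping environments}

The agent starts from a string of $k\ge2$ zeros, and each action flips one bit. The reward of \citet{hpg} is largest when a target string $x$ is reached in exactly $|x|$ steps, where $|x|$ is its number of ones. Accordingly, let the goal be a uniformly random nonzero string $x$ with deadline $|x|$.

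\begin{theorem}[Bit flipping]
\label{th:bits}
This goal distribution has congestion at most $k+2$.
\end{theorem}

All but an exponentially small fraction of these goals have $|x|\ge k/4$. An episode of the base policy achieves \emph{any} such goal with probability $e^{-\Omega(k)}$, since it must never repeat a flip. Relabeling random episodes therefore yields essentially no demonstrations of the relevant goals. Theorem~\ref{th:main} still gives a polynomial bound for every realizable class. It continues to do so if the states are encoded in an unknown way and the actions are permuted differently in each state.

\subsection{Environments with uniform growth}

Let $W_r$ be the largest number of states reachable from a single state in exactly $r$ steps. These counts alone bound congestion.

\begin{theorem}[Uniform growth]
\label{th:growth}
If $p$ is uniform on $\St_T$, then $C(p)\le\max_tW_tW_{T-t}/|\St_T|$. In particular, if $W_r\le B\lambda^r$ for every $r$ and $|\St_T|\ge\lambda^T/B$, then $C(p)\le B^3$, whatever the value of $\lambda$.
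\end{theorem}

Small state spaces correspond to $\lambda=1$. With hindsight, any other growth rate is equally tractable, and only departures from a uniform rate have a cost. For example, consider a walk on the four-regular tree, where $\lambda=3$ and $B$ is constant. Almost all of $\St_T$ lies at distance at least $3T/4$ from the start. The base policy moves away at speed $1/2$, and so gets that far with exponentially small probability.

\subsection{Hard environments}

The following results use standard needle-in-a-haystack arguments. Each concerns a family of environments with two actions, a known goal distribution, and a class of at most $2^T$ policies that is realizable in every member. The agent may use any algorithm, interacts for at most $N$ episodes, and may return any policy.

First, the worst-case cost must grow polynomially with $C/\epsilon$.

\begin{theorem}[Necessity of congestion]
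\label{th:lower}
For all $C\ge6$ and $\epsilon\in(0,1/2]$, there is a deterministic family with congestion at most $C$ and $T=O(\log(C/\epsilon))$ on which an expected return of $1-\epsilon$ in every member requires $N+1\ge(C-2)/(8\epsilon)$.
\end{theorem}

Second, low congestion is of no use without hindsight. Call an agent \emph{blind to outcomes} if it observes every state in which it acts, but learns about $s_T$ only whether it equals one goal, which it may choose freely in each episode. Conventional goal-conditional policy gradients are blind to outcomes.

\begin{theorem}[Necessity of hindsight]
\label{th:blind}
For every $T$, there is a deterministic family with congestion one in which every agent that is blind to outcomes has expected return at most $(N+1)2^{-T}$ in some member.
\end{theorem}

Third, Theorem~\ref{th:main} does not extend as stated to stochastic transitions. In that setting, let $\pi^*(a\mid s,g)$ be the probability of $a$ under $\beta$ given that $s$ and $g$ are visited, and keep the definitions of traffic, rank, and congestion.

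\begin{theorem}[Stochastic transitions]
\label{th:stochastic}
For all $T\ge2$ and $N$, there is a stochastic family with congestion at most two and $\eta(\pi^*)=1$ in which every agent has expected return at most $(N+2)2^{1-T}$ in some member.
\end{theorem}

\section{Conclusion}

We proved that hindsight and supervised learning suffice to explore deterministic environments with exponentially many controllable states. In the worst case over realizable classes, the cost is polynomial in the congestion of the goal distribution, and this dependence is unavoidable. The likelihood ratios that correct hindsight policy gradients turn out to provide the visit counts that such environments otherwise lack.

The result has clear limitations. It concerns a new algorithm, and says nothing about the convergence of the estimators of \citet{hpg}. Its polynomial has high degree, the oracle may be computationally hard for a given class, and the agent must recognize when it reaches a goal state. Congestion can also be exponential, as happens when all goals lie behind one hidden door.

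Several questions remain open: the best exponent of $C/\epsilon$, which lies between one and three; whether a single policy could replace the mixture; and which notion of congestion is appropriate under stochastic transitions.

\appendix

\section{Congestion}
\label{app:congestion}

This appendix proves the two results of Section~\ref{sec:congestion}.

\subsection{Lemma \ref{lm:posterior}}

\begin{proof}
If $\tau$ ends in $g$, the product that defines $\pi^*(\tau\mid g)$ telescopes to $\beta(\tau)/q(g)$. This is the first identity. These probabilities sum to one over the trajectories that end in $g$, so $\pi^*$ always succeeds.

The trajectories that extend $\sigma$ and end in $g$ have total base probability $\beta(\sigma)q(g\mid s)$. Hence
\[
 \Prob[\sigma\preceq\Tau]=\beta(\sigma)\sum_gp(g)\frac{q(g\mid s)}{q(g)}.
\]
Summing over all $\sigma$ that end in $s$ shows that the sum over goals equals $d(s)/q(s)$.
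\end{proof}

\subsection{Theorem \ref{th:basic}}

\begin{proof}
Bounding each minimum in Eq.~\ref{eq:congestion} by its first argument gives $\rank(s)\le|\St_t|$, and $d(s)\le1$. Bounding it by its second argument gives $\rank(s)\le1/q(s)$.
\end{proof}

\section{Hindsight search}
\label{app:search}

This appendix proves the lemmas of Section~\ref{sec:search}. We use Bernstein's inequality in the following form. If $\bar X$ is the average of $M$ independent copies of a variable with values in $[0,b]$ and mean $x$, then
\begin{equation}
 \Prob\left[|\bar X-x|\ge u\right]\le2\exp\left(-\frac{Mu^2}{2bx+2bu/3}\right).
 \label{eq:bernstein}
\end{equation}
We also use the Chernoff bound: a binomial variable with mean $x$ is at most $x/2$ with probability at most $e^{-x/8}$.

\subsection{Lemma \ref{lm:sweep}}

\begin{proof}
Resampling preserves the expected total weight carried by each trajectory. By induction on the length, this expected weight is $\beta(\sigma)$ for every $\sigma$. For a nonempty stratum of length $t$ and level $j$, let $m_{t,j}$ be its base probability and $Z_{t,j}$ the total weight of the extensions that fall in it. Then $\E[Z_{t,j}]=m_{t,j}$.

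Let $\phi(\sigma)=H(\sigma)/\beta(\sigma)$. For $t<h$, let $X_t$ be the sum of $w\phi(\sigma)$ over the weighted trajectories held after step $t$, so that $X_0=1$. Extension does not change this sum. Indeed, if $\sigma$ has length less than $h$ and $\sigma a$ denotes its extension by $a$, then
\[
 \sum_a\beta(a\mid e(\sigma))\,\phi(\sigma a)=\frac{\sum_aH(\sigma a)}{\beta(\sigma)}=\phi(\sigma).
\]
Let $\mathcal F$ be the history of the sweep just before resampling at step $t$. Then $\E[X_t\mid\mathcal F]=X_{t-1}$. By assumption, $\phi\le\Gamma/m_{t,j}$ on the stratum of level $j$. Since the draws are conditionally independent,
\[
 \Var[X_t\mid\mathcal F]\le\sum_j\frac{Z_{t,j}}n\sum_{(\sigma,w):\,\ell(\sigma)=j}w\phi(\sigma)^2\le\frac{\Gamma X_{t-1}}n\sum_j\frac{Z_{t,j}}{m_{t,j}},
\]
where the inner sum is over the extensions at step $t$.

For all $x,y\ge0$,
\[
 \frac1{1+y}=\frac1{1+x}-\frac{y-x}{(1+x)^2}+\frac{(y-x)^2}{(1+x)^2(1+y)}.
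\]
Apply this identity with $x=X_{t-1}$ and $y=X_t$. Using $1+y\ge1$ and $x/(1+x)^2\le1/4$,
\[
 \E\left[\frac1{1+X_t}\;\middle|\;\mathcal F\right]\le\frac1{1+X_{t-1}}+\frac\Gamma{4n}\sum_j\frac{Z_{t,j}}{m_{t,j}}.
\]
The last sum has expectation at most $J$. Therefore,
\[
 \Prob[X_{h-1}=0]\le\E\left[\frac1{1+X_{h-1}}\right]\le\frac12+\frac{TJ\Gamma}{4n}.
\]
If $X_{h-1}>0$, one of the final extensions has $\phi>0$, and so lies in the support of $H$.
\end{proof}

\subsection{Lemma \ref{lm:fit}}

\begin{proof}
Fix a stage and a policy $\pi\in\Pi$, and let $V=\sum_i\min\{1,\rho_\pi(\tau_i)/\rho(\tau_i)\}$. We first show that $V\le\alpha R$, whatever the data.

Let $u=D/\alpha\ge1$. Since $\log_2z\le z$, we have $\log_2K\le\log_2(2u)+K/(2u)$. The definition of $K$ then gives
\begin{equation}
 u(J+\log_2K)\le K,\qquad\text{and hence}\qquad u(J-1+\log_2K)\le K-1.
 \label{eq:K}
\end{equation}
Set $\pi_K=\pi$ and $[k]=\{1,\ldots,k\}$. For $I\subseteq[K]$, define
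\[
 \Psi(I)=\sum_i\log_2\Big(1+\sum_{k\in I}\rho_{\pi_k}(\tau_i)\Big).
\]
There are at most $RD$ trajectories, and the ratio of any policy is at most $2^{J-1}$. Thus
\[
 \Psi([K-1])\le RD(J-1+\log_2K),\qquad\Psi([K])\le RD(J+\log_2K).
\]

Suppose that the policies are chosen by the oracle. At call $k$ we have $c_i\le\rho(\tau_i)$, so $\pi$ has objective value at least $V$, and so does $\pi_k$. Because $\log_2(1+z)\ge\min\{1,z\}$ for $z\ge0$, it follows that $\Psi([k])-\Psi([k-1])\ge V$. Summing over $k<K$ and using Inequality~\ref{eq:K} gives $V\le RD/u=\alpha R$.

Suppose instead that the policies maximize the likelihood, which is equivalent to maximizing $\Psi([K-1])$. For every $k\le K$,
\[
 V\le\Psi([K])-\Psi([K-1])\le\Psi([K])-\Psi([K]\setminus\{k\})\le\Psi([k])-\Psi([k-1]).
\]
The second inequality uses optimality, and the third uses concavity of the logarithm. Summing over $k$ gives $KV\le\Psi([K])$, and again $V\le\alpha R$.

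Each trajectory with $\rho_\pi>\rho$ contributes one to $V$. Consequently, at most $\alpha R$ of the sweeps contain such a trajectory.

Now condition on the mixtures and levels of all earlier stages, so that the $R$ sweeps are independent and identically distributed. Each fixed tuple $(\pi_1,\ldots,\pi_{K-1},\pi)\in\Pi^K$ defines the event that a sweep returns a trajectory with $\rho_\pi>1+\sum_{k<K}\rho_{\pi_k}$. If this event has probability at least $2\alpha$, then it occurs in at most $\alpha R$ sweeps with probability at most $e^{-\alpha R/4}$. A union bound over tuples and stages gives a failure probability of at most $T|\Pi|^Ke^{-\alpha R/4}\le\delta/2$.
\end{proof}

\subsection{Lemma \ref{lm:level}}

\begin{proof}
For a trajectory $\tau$, define
\[
 x(\tau)=\sum_{\sigma:\,e(\sigma)=e(\tau),\ \rho(\sigma)\ge\rho(\tau)}\beta(\sigma),\qquad y(\tau)=x(\tau)+\frac1{\rho(\tau)}.
\]
Condition on the mixture of the corresponding stage. By Eq.~\ref{eq:mixture}, the second term of Eq.~\ref{eq:estimate} is an average of $M$ independent variables with mean $x(\tau)\le y(\tau)$. They are nonnegative and at most $K/\rho(\tau)\le Ky(\tau)$. Inequality~\ref{eq:bernstein} gives
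\[
 \Prob\left[|\hat y(\tau)-y(\tau)|\ge y(\tau)/2\right]\le2e^{-3M/(28K)}\le2e^{-M/(10K)}.
\]
Fewer than $A^T$ trajectories have length less than $T$. With probability at least $1-\alpha\delta/2$, we therefore have $y/2\le\hat y\le3y/2$ for all those of positive length. Assume this event.

Let $\Phi_t(z)=\sum_{g\in\St_t}\min\{q(g),z\}$. We claim that the stratum of length $t$ and level $j$ has base probability at most $\Phi_t(2^{1-j})$. For $j=0$, this bound equals one. For $j\ge1$, every $\sigma$ in the stratum satisfies $x(\sigma)\le2\hat y(\sigma)\le2^{1-j}$. Among the members that end in a given state $g$, choose one with the smallest value of $\rho$. All of these members are counted in its value of $x$, so their total base probability is at most $2^{1-j}$. It is also at most $q(g)$. Summing over $g$ proves the claim.

Suppose now that $\tau$ ends in $s$, has level $j$, and satisfies $\rho(\tau)\ge1/(Lq(s))$. Since $x(\tau)\le q(s)$, we have $y(\tau)\le2Lq(s)$ and $\hat y(\tau)\le3Lq(s)$. If $j<J-1$, then $2^{-j}<2\hat y(\tau)\le6Lq(s)$. If $j=J-1$, then $2^{-j}\le\beta(\tau)\le q(s)$. In both cases,
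\[
 m(\tau)\le\Phi_t(12Lq(s))\le12L\,\Phi_t(q(s))=12L\,q(s)\rank(s).\qedhere
\]
\end{proof}

\section{Sample complexity}
\label{app:main}

This appendix proves the four theorems of Section~\ref{sec:main}.

\subsection{Theorem \ref{th:coverage}}

\begin{proof}
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lm:fit} and~\ref{lm:level} both hold. Fix mixtures and levels for which they do. The rest of the argument applies to any choice of $p,\pi,C$, and $L$.

Call $\sigma$ \emph{covered} if $\rho(\sigma)\ge\rho_\pi(\sigma)$. Let $U_h$ be the set of uncovered trajectories of length $h$ whose prefixes of lengths $1,\ldots,h-1$ are all regular and covered. Let $\epsilon_h$ be the probability that $\Tau$ has a prefix in $U_h$. If $\epsilon_h>0$, let $H$ be the distribution of this prefix, given that it exists.

Consider $\sigma$ with length $1\le t<h$, endpoint $s$, and $H(\sigma)>0$. It is regular and covered, so $\rho(\sigma)\ge1/(Lq(s))$. By Lemmas~\ref{lm:posterior} and~\ref{lm:level},
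\[
 H(\sigma)m(\sigma)\le\frac{\beta(\sigma)d(s)}{\epsilon_hq(s)}\cdot12L\,q(s)\rank(s)\le\frac{12LC}{\epsilon_h}\beta(\sigma).
\]
By Lemma~\ref{lm:sweep}, a fresh sweep of stage $h$ returns a member of $U_h$ with probability at least $1/2-3LCTJ/(n\epsilon_h)$. By Lemma~\ref{lm:fit}, this probability is less than $2\alpha=1/4$. Therefore $\epsilon_h\le12LCTJ/n$.

Except with probability $\Delta+\sum_h\epsilon_h$, all prefixes of $\Tau$ of positive length are regular and none belongs to any $U_h$. By induction on their length, they are then all covered. In particular, $\rho(\Tau)\ge\rho_{\pi^*}(\Tau)/L$. Multiplying by $\beta(\Tau)$ and using Eq.~\ref{eq:mixture} proves Inequality~\ref{eq:coverage}.

Finally, let $u_g$ be the probability of the event in Inequality~\ref{eq:coverage} given $G=g$. One run of $\mu$ reaches $g$ with probability at least $(1-u_g)/(KL)$. All $\lceil KLr\rceil$ runs fail with probability at most $e^{-r(1-u_g)}\le u_g+e^{-r}$, by convexity in $u_g\in[0,1]$. Averaging over $g$ completes the proof.
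\end{proof}

\subsection{Theorem \ref{th:main}}

\begin{proof}
Assume the conclusion of Theorem~\ref{th:coverage}. We identify $\pi^*$ with the member of $\Pi$ that has the same ratios, and hence the same trajectory distributions. For $\pi\in\Pi$, define
\[
 U(\pi)=\sum_gp(g)\sum_{\tau:\,e(\tau)=g}\min\{K\mu(\tau\mid g),\pi(\tau\mid g)\}.
\]
Clearly $U(\pi)\le\eta(\pi)\le1$. Inequality~\ref{eq:coverage} with $L=1$ and $\Delta=0$ gives $U(\pi^*)\ge1-\epsilon/3$.

If $g$ is drawn from $p$ and $\tau$ from $\mu(\cdot\mid g)$, then the variable
\[
 K\,\one[e(\tau)=g]\min\left\{1,\frac{\rho_\pi(\tau)}{\rho(\tau)}\right\}
\]
lies in $[0,K]$, and has mean $U(\pi)$ by Eq.~\ref{eq:mixture}. The policy $\hat\pi$ maximizes its average over $N$ independent samples. By Inequality~\ref{eq:bernstein}, these averages are all within $\epsilon/3$ of their means, except with probability $2|\Pi|e^{-N\epsilon^2/(27K)}\le\delta$. In that case,
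\[
 \eta(\hat\pi)\ge U(\hat\pi)\ge U(\pi^*)-2\epsilon/3\ge1-\epsilon.
\]

It remains to count episodes. Since $A^T\le2^{J-1}$, we have $K=\tilde O(DJ)$, $R=\tilde O(K\log|\Pi|)$, and $M=\tilde O(KJ)$. Thus $T^2RD(M+1)=\tilde O(T^2D^3J^3\log|\Pi|)$, where $D=O(ACT^2J^2/\epsilon)$. This is the stated bound, which also dominates $N$.
\end{proof}

\subsection{Theorem \ref{th:labels}}

\begin{proof}
Let a stratum consist of the trajectories that share their length, level, and endpoint label. The proof of Lemma~\ref{lm:sweep} uses $J$ only as a bound on the number of strata of each length, which is now $BJ$. Lemma~\ref{lm:fit} is unaffected, because a sweep still returns at most $D$ trajectories. In the proof of Lemma~\ref{lm:level}, only states with the label of the stratum contribute to $\Phi_t$. The proof of Theorem~\ref{th:coverage} then gives the first claim.

For the second claim, give $s$ the label $j=\min\{J-1,\lfloor\log_2(1/\nu(s))\rfloor\}$. If $j<J-1$, every state with this label has $\nu>2^{-j-1}$, so $\St_t$ contains at most $2^{j+1}\le2/\nu(s)$ of them. If $j=J-1$, it contains at most $|\St_t|\le2^{J-1}\le1/\nu(s)$. The restricted rank of $s$ is at most this number of states.
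\end{proof}

\subsection{Theorem \ref{th:initial}}

\begin{proof}
For each initial state, the conclusion of Lemma~\ref{lm:level} fails with probability at most $\alpha\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$, the initial states for which it fails have total probability at most $\alpha$.

The proof of Lemma~\ref{lm:fit} applies unchanged, since a fresh initial state is part of each sweep. Assume its conclusion, and fix $\pi\in\Pi$. For each stage, consider the initial states from which a sweep returns an uncovered trajectory with probability at least $1/4$. By Markov's inequality, they have total probability at most $8\alpha$.

Together, the excluded initial states have probability at most $(8T+1)\alpha\le9T\alpha$. The proof of Theorem~\ref{th:coverage} applies conditionally on each remaining initial state. Averaging over them gives the result.
\end{proof}

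\section{Environments}
\label{app:environments}

This appendix proves the results of Section~\ref{sec:environments}. For the lower bounds, we draw a member of the family at random and treat the evaluation of the returned policy as episode $N+1$. A bound on the average return then holds for some member.

\subsection{Theorem \ref{th:bits}}

\begin{proof}
The posterior policy flips the ones of the target in a uniformly random order. At time $t$, it therefore visits only strings with $t$ ones, and does so uniformly by symmetry. The set $\St_t$ contains only strings with at most $t$ ones. Hence, for $s\in\St_t$,
\[
 d(s)\rank(s)\le\frac{\sum_{i\ge t}\binom ki}{(2^k-1)\binom kt}\sum_{i\le t}\binom ki.
\]
One of the two sums has at most $k/2+1$ terms, none larger than $\binom kt$. The other is at most $2^k\le2(2^k-1)$. The product is thus at most $k+2$.
\end{proof}

\subsection{Theorem \ref{th:growth}}

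\begin{proof}
The posterior policy visits $s\in\St_t$ only when the goal is reachable from $s$, so $d(s)\le W_{T-t}/|\St_T|$. Moreover, $\rank(s)\le|\St_t|\le W_t$. The second claim follows by substitution.
\end{proof}

\subsection{Theorem \ref{th:lower}}

\begin{proof}
Let $k\ge1$ be the largest integer such that $2\epsilon\,2^k\le C-2$, and let $T=k+1$. Up to time $k$, the state is the string of actions taken. The final state is \emph{win} if the first $k$ actions equal a uniformly random string $\theta$, and \emph{lose} otherwise. The goal is \emph{win} with probability $2\epsilon$, and \emph{lose} otherwise. The class consists of the $2^k$ posterior policies.

A state at time $t\le k$ has rank $2^t$. Since $q(\emph{lose})\ge1/2$, its traffic is at most $2\epsilon+2^{1-t}$. The final states have rank at most two. The congestion is therefore at most $2\epsilon\,2^k+2\le C$.

Until the agent plays $\theta$, its observations do not depend on $\theta$. Given that the evaluation goal is \emph{win}, it thus succeeds with probability at most $(N+1)2^{-k}$. An expected return of $1-\epsilon$ requires this probability to be at least $1/2$. By the choice of $k$, this implies $N+1\ge2^{k-1}\ge(C-2)/(8\epsilon)$.
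\end{proof}

\subsection{Theorem \ref{th:blind}}

\begin{proof}
Before time $T$, the state is the string of actions taken. The final state is the bitwise sum modulo two of the $T$ actions and a uniformly random string $\theta$. Goals are uniform on $\St_T$, and the class consists of the $2^T$ posterior policies. Every state at time $t$ has traffic $2^{-t}$ and rank $2^t$, so the congestion is one.

For an agent that is blind to outcomes, each episode reveals at most whether $\theta$ equals one string, namely the sum of its actions and its goal. The evaluation episode is a test of the same kind. The probability that any of the $N+1$ tests succeeds is at most $(N+1)2^{-T}$.
\end{proof}

\subsection{Theorem \ref{th:stochastic}}

\begin{proof}
Let $k=T-1$, let $\theta$ be a uniformly random string of length $k$, and let $W$ be a multiple of $2^k$. For each string $v$ of length $1\le t\le k$, define a set of tags $Y_v$. If $v$ is a prefix of $\theta$, then $Y_v=\{1,\ldots,W\}$. Otherwise, $Y_v$ is an independent, uniformly random subset of $\{1,\ldots,W\}$ of size $W2^{-t}$. These sets are part of the environment. After the actions $v$, the state is $(v,z)$, where $z$ is drawn afresh and uniformly from $Y_v$. The final state is \emph{win} if the first $k$ actions equal $\theta$, and \emph{lose} otherwise. The goal is always \emph{win}.

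The posterior policy ignores tags and depends only on $\theta$, so a class of $2^k$ policies is realizable in every member, and $\eta(\pi^*)=1$. At each time $1\le t\le k$, there are at most $2W$ states, each with traffic at most $1/W$. There are two final states. The congestion is therefore at most two.

Condition on $\theta$ and the observed history, and suppose that $i\le N$ distinct tags have been seen with $v$. The next tag drawn for $v$ repeats one of them with probability at most $i2^k/W$. Otherwise, by symmetry, it is uniform among the tags not yet seen with $v$. Its distribution is thus within total variation distance $N2^k/W$ of the uniform distribution on $\{1,\ldots,W\}$. At most $k(N+1)$ tags are drawn. For large $W$, the entire interaction is therefore within total variation distance $2^{-k}$ of one in which all tags are independent and uniform. In that interaction, observations do not depend on $\theta$ until it is played, so the evaluation succeeds with probability at most $(N+1)2^{-k}$. Adding the two terms gives the result.
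\end{proof}

\end{document}
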